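# The Minimax GMM Risk in Sparse Quantile Regression: Limits of Model Selection with the Gibbs Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far model selection can reduce the GMM (generalized method of moments) risk in linear quantile regression with $n$ observations, $p$ regressors and $m$ nonzero coefficients. The conditional quantile is correctly specified, and the regressors, the eigenvalues of their second moment matrix and the conditional density are bounded above. Suppose that $p$ grows at least as a power of $n$, and that $H=m\log p$ is polynomially smaller than both $n$ and $p$. Then the minimax risk has order
$$\min\big\{H/n+p^{1/2}H^{3/4}n^{-5/4},\ (H/n)^{1/2}\big\}.$$
The oracle rate $H/n$ is therefore attainable exactly when $p=O(\sqrt{nH})$. If the density is also at least $f$ near the quantile, the order is the smaller of this rate and $H/(nf)$. The lower bound applies to all estimators. The upper bound is attained by a Gibbs posterior with a screened, split-sample GMM risk, which requires no knowledge of $m$ or $f$.

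## 1 Introduction

The Gibbs posterior turns an empirical risk $R_n$ and a prior $\pi$ into a random estimator $\tilde\theta\sim Q$, where $Q(\mathrm d\theta)\propto e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta)$. Li, Jiang and Tanner (2014) studied it for empirical risks that are not sample averages. For the GMM risk with $p=o(n^{1/2}/\log n)$ parameters, they obtained the rate $p\log n/n$ without identification conditions. For the ranking risk, they showed that model selection gives the oracle rate $m(\log n)^3/n$, where $m$ is the size of the best model. We ask whether the GMM risk has a comparable oracle rate.

We work with the quantile regression example in their Proposition 2. The data $\boldsymbol D=(D_i)_{i=1}^n$ are iid copies of $D=(Y,X^\top)^\top$, with $X\in\Re^p$. For a fixed $\tau\in(0,1)$, define
$$\rho(D,\theta)=I(Y\le X^\top\theta)-\tau,\qquad g(D,\theta)=X\rho(D,\theta),\qquad R(\theta)=\|\mathrm E\,g(D,\theta)\|^2. \tag{1}$$
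Selecting a small model reduces the number of parameters, but all $p$ moments still enter $R$. We will see that this has a cost once $p$ exceeds roughly $\sqrt n$.

The literature on sparse quantile regression has emphasized estimation of the coefficients. Belloni and Chernozhukov (2011) obtained a squared prediction error of order $m\log(n\vee p)/n$, which also bounds $R$. They assume restricted eigenvalues and a lower bound $f$ on the density, and their bound contains the factor $f^{-2}$. Chen and Lee (2023) studied $\ell_0$ penalties, and Alquier, Cottet and Lecué (2019) studied general Lipschitz losses. The fast rates in these papers rely on curvature of the expected loss, which Li et al. (2014) do not assume.

The literature on predictive inference works with the moments directly. There, $R(\theta)^{1/2}$ is the largest coverage error under linear weights with unit coefficient vectors (Gibbs, Cherian and Candès 2025). Without sparsity, coverage errors of order $\sqrt{p/n}$, up to logarithms, appear in the lower bounds of Areces et al. (2024) and the upper bounds of Duchi (2025). To our knowledge, the minimax value of (1) under sparsity has not been determined.

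Our contributions are as follows.

1. We prove a lower bound for all estimators, including randomized and nonsparse ones. It contains the term $p^{1/2}H^{3/4}n^{-5/4}$, with $H=m\log(p/m)$. In particular, when $p=n^a$ with $a>1/2$ and the density has no lower bound, the oracle rate is impossible even for $m=1$.

2. We construct a Gibbs posterior that matches the lower bound up to constants, provided that $p$ is at least a power of $n$ and $m\log p$ is polynomially smaller than $n$ and $p$. It adapts to the sparsity and to the density lower bound, and it allows $p>n$.

3. We show that ordinary quantile regression can miss this rate even when it is given the true model. In an example with $p\le\sqrt n$, its risk is at least of order $p/n$, while that of the Gibbs posterior is $O(\log n/n)$.

Section 2 gives the lower bound and Section 3 the upper bound. Section 4 contains the example and Section 5 a discussion. The two theorems are proved in the appendix.

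## 2 A lower bound for the GMM risk under model selection

Write $v=\tau(1-\tau)$ and $\Sigma=\mathrm E XX^\top$. Let $\|\cdot\|$ denote the Euclidean or operator norm, and $|\theta|_0$ the number of nonzero components of $\theta$. Throughout, $n\ge4$, $p\ge2$ and $m\ge1$. For $f\in[0,1/2]$, let $\mathcal P(m,f)$ be the class of distributions satisfying the following conditions.

(Q1) $X$ has a constant component, $|X|_\infty\le1$ and $\|\Sigma\|\le2$.

(Q2) The conditional distribution $F_{Y|X}$ has a density bounded above by 1.

(Q3) $F_{Y|X}^{-1}(\tau)=X^\top\theta^*$ for some $\theta^*$ with $|\theta^*|_0\le m$ and $\|\theta^*\|\le\sqrt p\log n$.

(Q4) The conditional density is at least $f$ on $\{y:|y-X^\top\theta^*|\le v\}$.

Condition Q4 is empty when $f=0$. Thus $\mathcal P(m,0)$ is the $m$-sparse part of the model in Proposition 2 of Li et al. (2014), with numerical values assigned to its constants. With the convention $1/0=\infty$, define
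$$r(H)=\min\Big\{\frac Hn+\frac{p^{1/2}H^{3/4}}{n^{5/4}},\ \sqrt{\frac Hn},\ \frac{H}{nf}\Big\}. \tag{2}$$

**Theorem 1.** *Suppose that $p\ge64m$ and $H_0=m\log(p/m)\le n$. There is a constant $c>0$, depending only on $\tau$, such that for every $f\in[0,1/2]$ and every possibly randomized estimator $\hat\theta\in\Re^p$,*
$$\sup_{P\in\mathcal P(m,f)}\mathrm E\,R(\hat\theta)\ge c\,r(H_0).$$

The proof uses the following densities. For $0<\mu\le h\le v/2$, consider the adjacent intervals
$$T_-=[-h/2-\tau,-h/2),\qquad T_0=[-h/2,h/2],\qquad T_+=(h/2,h/2+1-\tau].$$
Let $f_{s,\mu}$ be constant on each interval, with masses
$$(\tau-\mu,\ \mu,\ 1-\tau)\ \text{ if } s=1,\qquad(\tau,\ \mu,\ 1-\tau-\mu)\ \text{ if } s=-1. \tag{3}$$
Its unique $\tau$-quantile is $sh/2$. On its support it lies between $\min(\mu/h,1/2)$ and 1.

**Remark 1.** The exponents in (2) can be explained informally. The regressors divide the population into about $p$ groups. An unknown fraction $\varepsilon$ of the groups is *active*, with $\mu=h$, and the rest have $\mu=\varepsilon h$. Getting the signs $s$ wrong costs a risk of order $\varepsilon h^2$.

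The data carry two kinds of information about the signs. Pooling the groups gives information of order $n\varepsilon^2h^2$. In addition, an active group has an observation in $T_0$ with probability about $nh/p$, and the groups exposed in this way give information of order $n\varepsilon h^2\cdot nh/p$. Setting both quantities equal to $H$ gives $\varepsilon=(nH/p^2)^{1/4}$ and $\varepsilon h^2=p^{1/2}H^{3/4}n^{-5/4}$.

**Remark 2.** Take $m=1$, $f=0$ and $p=n^a$ with $a>1/2$. The approximation error of the best one-variable model is zero, yet the lower bound exceeds $1/n$ by a power of $n$. Hence no method satisfies an oracle inequality for the GMM risk with a remainder of order $m(\log n)^b/n$, for any fixed $b$ and any constant in front of the approximation error. When $m=1$ and $p$ is a power of two, the construction can be taken to have $\Sigma=I$.

**Remark 3.** The $\chi^2$ calculation for hidden mixtures in our proof comes from nonparametric testing (Ingster and Suslina 2003). Orthogonal systems of groups have been used in calibration lower bounds by Collina et al. (2026). The new ingredients here are the family (3) and the balance between the two sources of information in Remark 1.

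## 3 Attaining the lower bound with a Gibbs posterior

Let $n=2N$ be even. We modify the empirical risk, its domain and the prior.

*Empirical risk.* Let $\bar g_1(\theta)$ and $\bar g_2(\theta)$ be the averages of $g(D_i,\theta)$ over the two halves of the sample, and put
$$R_n(\theta)=\bar g_1(\theta)^\top\bar g_2(\theta).$$
This nonadditive empirical risk is unbiased for $R(\theta)$. Sample splitting is a familiar remedy for the bias caused by many instruments (Angrist and Krueger 1995).

*Screening.* Let $\mathcal G$ be the set of vectors with $|\theta|_\infty\le np$ whose components are integer multiples of $(n^3p)^{-1}$. Put $u_\theta=8(|\theta|_0+1)\log(np)$. At most $(2n^4p^3)^j$ points of $\mathcal G$ have $|\theta|_0=j$, so
$$\sum_{\theta\in\mathcal G}e^{-u_\theta}\le n^{-8}. \tag{4}$$
Let $\phi_1(t)=\operatorname{sign}(t)$ and $\phi_2(t)=\operatorname{sign}(t)\min(|t|,v/2)$. Define $\hat{\mathcal G}$ as the set of $\theta\in\mathcal G$ such that
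$$\sum_{i=1}^nz_i\,\rho(D_i,\theta)\le\Big\{(u_\theta+u_{\theta'})\sum_{i=1}^nz_i^2\Big\}^{1/2},\qquad z_i=\phi\big(X_i^\top(\theta-\theta')\big), \tag{5}$$
for every $\theta'\in\mathcal G$ and both $\phi\in\{\phi_1,\phi_2\}$.

With $\phi_1$, this is a constraint of the regression depth type (Rousseeuw and Hubert 1999; see Gao 2020 for sparse depth). It uses the conditional Bernoulli law of $I(Y\le X^\top\theta^*)$, as in Chernozhukov, Hansen and Jansson (2009).

*Prior.* Let $\kappa$ be the smallest number satisfying
$$\kappa\ge\max(2e^2,p/N),\qquad\kappa\log\frac{\kappa}{2e}\ge\frac pN\log(n^2p). \tag{6}$$
It will bound the eigenvalues of the sample second moment matrices. Take $\lambda=n\psi$ for a constant $\psi>0$, and set
$$\Delta(u)=100\Big(\frac{\kappa u}{n}+\frac{p^{1/2}u^{3/4}}{n^{5/4}}\Big),\qquad\pi(\theta)\propto\exp\{-u_\theta-2\lambda\Delta(u_\theta)\},\quad\theta\in\mathcal G.$$
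The Gibbs posterior is
$$Q(\theta)\propto I(\theta\in\hat{\mathcal G})\,e^{-\lambda R_n(\theta)}\pi(\theta), \tag{7}$$
with $Q=\pi$ if $\hat{\mathcal G}$ is empty. We write $PQ$ for probability and expectation over both the data and $\tilde\theta\sim Q$.

**Theorem 2.** *Fix $\gamma\in(0,1)$. Suppose that $n$ is even, $n^3\ge2/v$, and $H=m\log(np)\le n^{1-\gamma}$. There is a constant $C$, depending only on $\tau,\psi,\gamma$, such that for every $f\in[0,1/2]$ and every $P\in\mathcal P(m,f)$, the Gibbs posterior (7) satisfies*

*(i) $PQ\big(R(\tilde\theta)>C\,r(H)\big)\le4n^{-2}$;*

*(ii) $PQR(\tilde\theta)\le C\,r(H)$.*

**Corollary 1.** *Suppose in addition that $p\ge n^\gamma$ and $64m\le p^{1-\gamma}$. Then, with constants depending only on $\tau$ and $\gamma$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(m,f)}\mathrm E\,R(\hat\theta)\asymp r(m\log p).$$

**Remark 4.** For $f=0$ and $H=m\log p$, the corollary gives three regimes.

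| Number of regressors | Order of the minimax GMM risk |
|---|---|
| $p\le(nH)^{1/2}$ | $H/n$ |
| $(nH)^{1/2}\le p\le n^{3/2}H^{-1/2}$ | $p^{1/2}H^{3/4}n^{-5/4}$ |
| $p\ge n^{3/2}H^{-1/2}$ | $(H/n)^{1/2}$ |

The range $p=o(n^{1/2}/\log n)$ of Li et al. (2014) lies in the first regime. In that range, Theorem 2 replaces their rate $p\log n/n$ by $m\log n/n$, still without identification conditions.

**Remark 5.** Screening and the GMM risk play different roles in the proof. Define
$$a_\theta(X)=F_{Y|X}(X^\top\theta)-\tau,\qquad\delta(\theta)=\mathrm E|a_\theta(X)|.$$
By Q1 and the Cauchy–Schwarz inequality,
$$R(\theta)=\sup_{\|\eta\|=1}\big(\mathrm E[\eta^\top X\,a_\theta(X)]\big)^2\le2\,\mathrm E a_\theta(X)^2\le2\delta(\theta). \tag{8}$$
For vectors with $O(m)$ nonzero components, screening ensures that $\delta(\theta)=O(\sqrt{H/n})$. Through (8), this gives only the rate of the third regime. However, the second order fluctuation of $R_n(\theta)-R_n(\theta^*)$ has leading term $\sqrt{p\,\delta(\theta)H}/n$. Screening reduces it to $p^{1/2}H^{3/4}n^{-5/4}$, and the GMM risk then delivers the first two regimes.

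**Proof of Corollary 1:**

The assumptions give $\log(p/m)\ge\gamma\log p$ and $\log(np)\le(1+1/\gamma)\log p$. Also, $r$ is increasing and $r(tH)\le t\,r(H)$ for $t\ge1$. Apply Theorems 1 and 2 with $\psi=1$. ■

## 4 Example: Quantile regression on the true model

A common benchmark for model selection is the estimator that minimizes the check loss over the true support. For the GMM risk, this benchmark can be far from optimal.

**Proposition 1.** *Let $p$ be a power of two with $2\le p\le\sqrt n$. For all sufficiently large $n$, there is a distribution in $\mathcal P(1,0)$ with $\Sigma=I$ whose only nonzero coefficient is the intercept, and for which any intercept-only quantile regression estimator $\hat\theta$ satisfies*
$$P\Big(R(\hat\theta)\ge\frac{v^2p}{4n}\Big)\ge\frac14.$$

**Remark 6.** For the same distribution, Theorem 2 gives $PQR(\tilde\theta)=O(\log n/n)$. When $p\asymp\sqrt n$, the Gibbs posterior improves on the benchmark by a factor of at least order $\sqrt n/\log n$.

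**Proof of Proposition 1:**

For a power of two $q$, let $U_q$ be the Sylvester–Hadamard matrix. Its entries are $\pm1$, its first column consists of ones, and $U_qU_q^\top=qI$.

Let $J$ be uniform on $\{1,\dots,p\}$ and let $X$ be row $J$ of $U_p$. Put $h=vp/(2\sqrt n)$. Give $Y$ the density $f_{1,h}$ when $J=1$, and $f_{1,h/p}$ otherwise. Then $\theta^*=(h/2,0,\dots,0)^\top$, and
$$P(Y<-h/2)\ge\tau-2h/p=\tau-v/\sqrt n.$$
Consider the event that more than $n\tau$ observations fall below $-h/2$. By the central limit theorem, its probability has lower limit at least $\Phi(-\sqrt v)>1/4$, where $\Phi$ is the standard normal distribution function. On this event every sample $\tau$-quantile is below $-h/2$, so $a_{\hat\theta}\le-h$ when $J=1$. Orthogonality gives $R(\theta)=\mathrm Ea_\theta(X)^2$ for every $\theta$. Hence $R(\hat\theta)\ge h^2/p=v^2p/(4n)$. ■

## 5 Discussion

Under the conditions of Corollary 1, we have found the order of the minimax GMM risk as a function of $n$, $p$, $m$ and $f$. Several questions remain.

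1. The posterior (7) involves a search over sparse vectors. We do not know whether the rate can be attained in polynomial time when $m$ grows.

2. Screening uses the conditional quantile restriction Q3. The optimal rate may be different if only the unconditional moments vanish at a sparse vector, or if the regressors are endogenous.

3. For $m>1$, our lower bound uses collinear regressors, as Q1 and the conditions of Li et al. (2014) permit. We have not determined the dependence on $m$ under the further restriction $\Sigma=I$.

4. Outside the range of Corollary 1, the logarithms in Theorems 1 and 2 need not have the same order.

## Appendix

We first prove Theorem 1. We then establish two lemmas and use them to prove Theorem 2.

**Proof of Theorem 1:**

*Step 1: a prior on $\mathcal P(m,f)$.* Choose powers of two $q\in(p/4,p/2]$ and $m_1\in(m/2,m]$. Put $K=q/m_1$ and $H_1=m_1\log K$. Since $p\ge64m$, we have $K\ge16$ and $H_0/3\le H_1\le H_0$. Define
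$$\varepsilon=\min\Big\{1,\ \max\Big(f,\ \Big(\frac{nH_1}{q^2}\Big)^{1/4},\ \Big(\frac{H_1}{n}\Big)^{1/2}\Big)\Big\},\qquad h=\frac{v}{16\varepsilon}\sqrt{\frac{H_1}{n}}.$$
Then $h\le v/16$, and
$$nh/q\le v\varepsilon/16\qquad\text{if }\varepsilon<1. \tag{A.1}$$

Let the group label $J$ be uniform on $\{1,\dots,q\}$. Identify the labels with pairs $(l,t)$, where $l\le m_1$ is a block and $t\le K$ is a position in the block. Set $X=(Z^\top,W^\top,0^\top)^\top$. Here $Z$ is row $J$ of $U_q$, and, when $J=(l,t)$, the vector $W\in\Re^q$ has components
$$W_{l',b}=I(l'=l)\,U_K(t,b),\qquad l'\le m_1,\quad b\le K.$$
We have $\mathrm EZZ^\top=I$ and $\mathrm EWW^\top=I/m_1$, so Q1 holds.

Draw $\boldsymbol b=(b_1,\dots,b_{m_1})$ uniformly from $\{1,\dots,K\}^{m_1}$. Let $\theta^*$ have coefficient $h/2$ on each $W_{l,b_l}$ and zero elsewhere. Then $X^\top\theta^*=\sigma_Jh/2$, where $\sigma_{(l,t)}=U_K(t,b_l)$.

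Independently draw iid Bernoulli($\varepsilon$) variables $A_1,\dots,A_q$. Put $\mu_j=h$ if $A_j=1$, and $\mu_j=\varepsilon h$ otherwise. Given $J=j$, let $Y$ have density $f_{\sigma_j,\mu_j}$. Its support contains all points within distance $v$ of its $\tau$-quantile, and $\min(\varepsilon,1/2)\ge f$. Thus Q2–Q4 hold for every realization of $(\boldsymbol b,A)$. Expectations below include this prior.

If $m=1$, then $W=Z$. When $p$ is a power of two we may therefore keep a single copy and take $q=p$, which gives $\Sigma=I$ as stated in Remark 2.

*Step 2: reduction to signs.* Let $x_j$ be the value of $X$ in group $j$. Put $\hat\sigma_j=1$ if $x_j^\top\hat\theta\ge0$, and $\hat\sigma_j=-1$ otherwise. If $A_j=1$ and $\hat\sigma_j\ne\sigma_j$, then (3) gives $|a_{\hat\theta}(x_j)|\ge h/2$. Keeping only the moments associated with $Z$, and using orthogonality,
$$R(\hat\theta)\ge\frac1q\sum_ja_{\hat\theta}(x_j)^2\ge\frac{h^2}{4q}\sum_jA_jI(\hat\sigma_j\ne\sigma_j). \tag{A.2}$$

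*Step 3: the information in the data.* We show that the mutual information satisfies
$$\mathcal I(\boldsymbol b;\boldsymbol D)\le9n\varepsilon^2h^2/v\le H_1/4. \tag{A.3}$$
The second inequality follows from the definition of $h$.

Let $\mathcal F$ record $J_i$ and $I(Y_i\in T_0)$ for all $i$. The pair $(\mathcal F,A)$ is independent of $\boldsymbol b$. The position of each $Y_i$ within its interval is uniform and carries no information. It therefore remains to consider the indicators $I(Y_i\in T_-)$ of the observations outside $T_0$.

Suppose that group $j$ has $N_j$ observations, of which $N_j'$ lie outside $T_0$. Given $(\mathcal F,\boldsymbol b,A)$, their indicators are iid Bernoulli($\tau+\beta_j$), where
$$\beta_j=-\frac{(1-\tau)\mu_j}{1-\mu_j}\ \text{ if }\sigma_j=1,\qquad\beta_j=\frac{\tau\mu_j}{1-\mu_j}\ \text{ if }\sigma_j=-1.$$
In both cases $|\beta_j|\le\mu_j$, because $\mu_j\le\min(\tau,1-\tau)$.

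The $A_j$ remain independent given $\mathcal F$. Hence, given $(\mathcal F,\boldsymbol b)$, the groups are independent, and the indicators in group $j$ have a mixture law $M_j$. Let $d_j$ be the Kullback–Leibler divergence of $M_j$ from Bernoulli$(\tau)^{\otimes N_j'}$. This reference law does not depend on $\boldsymbol b$, so
$$\mathcal I(\boldsymbol b;\boldsymbol D)\le\sum_j\mathrm E\,d_j.$$
Convexity of the divergence and the bound $\mathrm{KL}\le\chi^2$ for a single indicator give $d_j\le N_j'h^2/v$. This proves (A.3) when $\varepsilon=1$. For $\varepsilon<1$ we distinguish two cases.

(a) *Group $j$ has an observation in $T_0$.* Given $N_j$, this has probability at most $N_j\,\mathrm E\mu_j\le2\varepsilon hN_j$, and then $d_j\le(N_j-1)h^2/v$. Since $\sum_j\mathrm EN_j(N_j-1)\le n^2/q$, the total contribution of this case is at most
$$2\varepsilon h^3n^2/(vq)\le n\varepsilon^2h^2/v,$$
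by (A.1).

(b) *Group $j$ has no observation in $T_0$.* Since $(1-h)^{N_j}\le(1-\varepsilon h)^{N_j}$, we have $P(A_j=1\mid\mathcal F)\le\varepsilon$. Thus $\mathrm E(\mu_j/h\mid\mathcal F)\le2\varepsilon$. Let $(\mu_j',\beta_j')$ be a conditionally independent copy of $(\mu_j,\beta_j)$ given $(\mathcal F,\boldsymbol b)$. Bounding $d_j$ by the $\chi^2$ divergence of the mixture,
$$d_j\le\mathrm E\big[(1+\beta_j\beta_j'/v)^{N_j}-1\mid\mathcal F,\boldsymbol b\big]\le4\varepsilon^2\big\{(1+h^2/v)^{N_j}-1\big\}.$$
The last step uses $0\le\beta_j\beta_j'\le\mu_j\mu_j'\le h^2$, and the fact that $x\mapsto(1+x)^{N_j}-1$ is convex on $[0,\infty)$ and vanishes at zero. By (A.1), $nh^2/(vq)\le1$, so
$$\mathrm E(1+h^2/v)^{N_j}-1=\Big(1+\frac{h^2}{vq}\Big)^n-1\le\frac{2nh^2}{vq}.$$
The total contribution of this case is at most $8n\varepsilon^2h^2/v$. This proves (A.3).

*Step 4: many signs are wrong.* Let $\hat b_l$ index a column of $U_K$ nearest in Hamming distance to $(\hat\sigma_{(l,t)})_{t\le K}$. The $b_l$ are independent, so $\sum_l\mathcal I(b_l;\boldsymbol D)\le\mathcal I(\boldsymbol b;\boldsymbol D)$. Fano's inequality and (A.3) give
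$$\frac1{m_1}\sum_lP(\hat b_l\ne b_l)\ge1-\frac{\mathcal I(\boldsymbol b;\boldsymbol D)/m_1+\log2}{\log K}\ge\frac12.$$
Distinct columns of $U_K$ differ in $K/2$ positions. Hence $\hat b_l\ne b_l$ forces at least $K/4$ wrong signs in block $l$, and
$$\mathrm E\sum_jI(\hat\sigma_j\ne\sigma_j)\ge q/8. \tag{A.4}$$

*Step 5: the wrong signs cannot avoid the active groups.* Suppose that $\varepsilon<1$. On the common support of the two densities, $f_{s,h}/f_{s,\varepsilon h}\ge1-h/v$. Bayes' formula gives
$$P(A_j=1\mid\boldsymbol D,\boldsymbol b)\ge\varepsilon(1-h/v)^{N_j}\ge\varepsilon(1-N_jh/v).$$
Given $(\boldsymbol D,\boldsymbol b)$, the estimator is independent of $A$. By (A.4) and (A.1),
$$\mathrm E\sum_jA_jI(\hat\sigma_j\ne\sigma_j)\ge\varepsilon\Big(\frac q8-\frac{nh}{v}\Big)\ge\frac{\varepsilon q}{16}.$$
When $\varepsilon=1$, the bound $\varepsilon q/16$ follows directly from (A.4). In both cases, (A.2) yields
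$$\mathrm E\,R(\hat\theta)\ge\frac{\varepsilon h^2}{64}=\frac{v^2}{2^{14}}\cdot\frac{H_1}{n\varepsilon}.$$
Finally,
$$\frac{H_1}{n\varepsilon}=\max\Big\{\frac{H_1}{n},\ \min\Big(\frac{H_1}{nf},\ \frac{q^{1/2}H_1^{3/4}}{n^{5/4}},\ \sqrt{\frac{H_1}{n}}\Big)\Big\}\ge\frac{r(H_0)}{12}.$$
The supremum over $\mathcal P(m,f)$ is at least the average under the prior. ■

For the upper bound we use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). Let $\bar\xi$ be the average of $\ell$ iid copies of $\xi$, where $|\xi|\le b$. Then each of $\pm(\bar\xi-\mathrm E\xi)$ exceeds $(2u\,\mathrm E\xi^2/\ell)^{1/2}+bu/(3\ell)$ with probability at most $e^{-u}$. In particular,
$$P\big(\bar\xi>2\,\mathrm E\xi+bu/\ell\big)\le e^{-u}\qquad\text{if }0\le\xi\le b. \tag{A.5}$$

Let $\theta^\circ\in\mathcal G$ be obtained by rounding the components of $\theta^*$ toward zero, and write $u^\circ=u_{\theta^\circ}$. Then $|X^\top(\theta^\circ-\theta^*)|\le n^{-3}$ and $u^\circ\le16H$.

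**Lemma 1.** *Under the conditions of Theorem 2, the following statements hold together with probability at least $1-n^{-2}-6n^{-8}$:*

*(i) $R_n(\theta^\circ)=R_n(\theta^*)$ and $\theta^\circ\in\hat{\mathcal G}$;*

*(ii) every $\theta\in\hat{\mathcal G}$ satisfies, with $u=u_\theta+u^\circ$,*
$$\delta(\theta)\le6\sqrt{u/n},\qquad R(\theta)\le\frac{90u}{vfn}.$$

**Proof of Lemma 1:**

For (i): By Q2, we have $\rho(D_i,\theta^\circ)=\rho(D_i,\theta^*)$ for all $i$, except with probability $n^{-2}$. Given the regressors, the variables $\rho(D_i,\theta^*)$ are independent and centered, with range of length one. For weights $z_i$ depending only on the regressors, Hoeffding's inequality gives
$$P\Big(\sum_iz_i\rho(D_i,\theta^*)>\Big\{u\sum_iz_i^2\Big\}^{1/2}\Big)\le e^{-2u}.$$
Apply this to every constraint (5) for $\theta^\circ$. By (4), the failure probabilities sum to at most $2n^{-8}$.

For (ii): Fix $\theta\in\mathcal G$ and $\phi$. Put $z=\phi(X^\top(\theta-\theta^\circ))$ and $s^2=\mathrm Ez^2$. Except with probability $2e^{-u}$,
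$$\frac1n\sum_iz_i\rho(D_i,\theta)\ge\mathrm E[za_\theta]-s\sqrt{\frac{2u}{n}}-\frac{u}{3n},\qquad\frac1n\sum_iz_i^2\le2s^2+\frac un.$$
By (4), these inequalities hold for all $\theta$ and both $\phi$, except with probability $4n^{-8}$.

Put $\tilde a=a_\theta-a_{\theta^\circ}$. Then $z\tilde a\ge0$ and $|a_{\theta^\circ}|\le n^{-3}$. If $\theta\in\hat{\mathcal G}$, the constraint (5) with $\theta'=\theta^\circ$ gives
$$\mathrm E|z\tilde a|\le3s\sqrt{u/n}+2u/n. \tag{A.6}$$

For $\phi_1$, the left side is $\mathrm E|\tilde a|$ and $s\le1$. Thus $\delta(\theta)\le3\sqrt{u/n}+3u/n$. Together with $\delta(\theta)\le1$, this proves the first bound.

For $\phi_2$ and $f>0$, conditions Q2 and Q4 and the inequality $n^{-3}\le v/2$ give
$$f|z|\le|\tilde a|\le2|z|/v.$$
Hence $s^2\le\mathrm E|z\tilde a|/f$, and solving (A.6) gives $\mathrm E|z\tilde a|\le11u/(fn)$. Therefore $\mathrm E\tilde a^2\le22u/(vfn)$. By (8), $R(\theta)\le4\mathrm E\tilde a^2+4n^{-6}$, which proves the second bound. ■

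Let $\hat\Sigma_k$ be the average of $X_iX_i^\top$ over half $k$, and let $\mathcal E$ be the event $\max_k\|\hat\Sigma_k\|\le\kappa$. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. If $S$ is a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, and $\|\mathrm ES\|\le\mu\le t$, then $P(\|S\|\ge t)\le p(e\mu/t)^{t/b}$. Taking $b=p$, $\mu=2N$ and $t=\kappa N$, we obtain from (6)
$$P(\mathcal E^c)\le2n^{-2}. \tag{A.7}$$

The next lemma gives a multiplicative coverage interval of the kind introduced by Li et al. (2014). Its radius shrinks with $\delta(\theta)$.

**Lemma 2.** *Suppose that Q1–Q3 hold, and fix $\theta\in\Re^p$ and $u>0$. On $\mathcal E$, except for an event of probability at most $14e^{-u}$,*
$$|R_n(\theta)-R_n(\theta^*)-R(\theta)|\le\frac{R(\theta)}2+\frac{43\kappa u+34\sqrt{p\,\delta(\theta)u}}{n}.$$

**Proof of Lemma 2:**

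We begin with a self-normalized inequality, a simple variant of one in Delyon (2009). Let $c(D)$ be a function with $|c|\le1$. For half $k$, define
$$\nu=\frac1N\sum_iX_ic(D_i)-\mathrm E[Xc(D)],\qquad\Gamma=\frac1N\sum_iX_iX_i^\top c(D_i)^2+\mathrm E[XX^\top c(D)^2].$$
Then $\Gamma\preceq B_k:=\hat\Sigma_k+\Sigma$, and $\|B_k\|\le2\kappa$ on $\mathcal E$.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Thus any bounded variable $\xi$ satisfies $\mathrm Ee^{\xi-\xi^2/2}\le e^{\mathrm E\xi+\mathrm E\xi^2/2}$. Apply this to the independent variables $w^\top X_ic(D_i)/N$. For each fixed $w\in\Re^p$,
$$\mathrm E\exp\{w^\top\nu-w^\top\Gamma w/(2N)\}\le1. \tag{A.8}$$
For fixed $V>0$, replace $w$ by $\pm(2uN/V)^{1/2}w$ and use Markov's inequality. This gives
$$P\big(|w^\top\nu|>\sqrt{2uV/N},\ \ w^\top B_kw\le V\big)\le2e^{-u}. \tag{A.9}$$

Now put $G=\mathrm Eg(D,\theta)$, $\xi_k=\bar g_k(\theta^*)$ and $\zeta_k=\bar g_k(\theta)-\xi_k-G$. Let $d(D)=\rho(D,\theta)-\rho(D,\theta^*)$, so that $d\in\{0,\pm1\}$ and $\mathrm E|d|=\delta(\theta)$. The vectors $\xi_k$, $\zeta_k$ and $\xi_k+\zeta_k$ have the form $\nu$, with $c$ equal to $\rho(\cdot,\theta^*)$, $d$ and $\rho(\cdot,\theta)$, respectively. Moreover,
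$$R_n(\theta)-R_n(\theta^*)-R(\theta)=\sum_{k=1}^2G^\top(\xi_k+\zeta_k)+(\xi_1+\zeta_1)^\top\zeta_2+\xi_2^\top\zeta_1. \tag{A.10}$$

*The linear terms.* These vanish if $G=0$. Otherwise apply (A.9) with $w=G$ and $V=2\kappa R(\theta)$. On $\mathcal E$, except with probability $4e^{-u}$, their sum is bounded in absolute value by
$$2\sqrt{4\kappa R(\theta)u/N}\le R(\theta)/2+16\kappa u/n. \tag{A.11}$$

*The bilinear terms.* We first bound $\zeta_2^\top B_1\zeta_2$ by the method of mixtures (de la Peña, Klass and Lai 2004). Let $\Gamma$ be the matrix associated with $\nu=\zeta_2$. Put
$$t=N/(4\kappa^2),\qquad M=tB_1^{1/2}\Gamma B_1^{1/2}/N,\qquad y=t^{1/2}B_1^{1/2}\zeta_2.$$
Condition on the first half, and integrate (A.8) over a centered normal vector $w$ with covariance $tB_1$. This gives
$$\mathrm E\big[\det(I+M)^{-1/2}\exp\{y^\top(I+M)^{-1}y/2\}\big]\le1.$$
On $\mathcal E$ we have $\|M\|\le1$, so the integrand is at least $\exp(\|y\|^2/4-\operatorname{tr}M/2)$. By Markov's inequality, on $\mathcal E$ and except with probability $e^{-u}$,
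$$\zeta_2^\top B_1\zeta_2\le\{2\operatorname{tr}(B_1\Gamma)+16\kappa^2u\}/N. \tag{A.12}$$

To bound the trace, let $\Sigma_\theta=\mathrm E[XX^\top|d|]$. Then $\|\Sigma_\theta\|\le2$ and $\operatorname{tr}\Sigma_\theta\le p\delta(\theta)$. Given a first half with $\|B_1\|\le2\kappa$, the second-half variables $X_i^\top B_1X_i|d(D_i)|$ lie in $[0,2\kappa p]$ and have mean $\operatorname{tr}(B_1\Sigma_\theta)$. The first-half variables $X_i^\top\Sigma_\theta X_i$ lie in $[0,2p]$ and have mean $\operatorname{tr}(\Sigma\Sigma_\theta)\le2p\delta(\theta)$. Two applications of (A.5) show that on $\mathcal E$, except with probability $2e^{-u}$,
$$\operatorname{tr}(B_1\Gamma)\le3\operatorname{tr}(B_1\Sigma_\theta)+\frac{2\kappa pu}{N},\qquad\operatorname{tr}(B_1\Sigma_\theta)\le6p\delta(\theta)+\frac{2pu}{N}.$$
Since $\kappa\ge\max(6,p/N)$, inequality (A.12) becomes
$$\zeta_2^\top B_1\zeta_2\le V:=\{36p\delta(\theta)+22\kappa^2u\}/N.$$

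Finally, condition on the second half and apply (A.9) to the first half, with $w=\zeta_2$ and this $V$. On $\mathcal E$, with total exceptional probability $5e^{-u}$,
$$|(\xi_1+\zeta_1)^\top\zeta_2|\le\{72p\delta(\theta)u+44\kappa^2u^2\}^{1/2}/N.$$
Exchanging the halves gives the same bound for $|\xi_2^\top\zeta_1|$. Substituting these two bounds and (A.11) into (A.10) proves the lemma. ■

**Proof of Theorem 2:**

For (i): Apply Lemma 2 to every $\theta\in\mathcal G$, with $u=u_\theta$. By (4) and (A.7), its conclusions and those of Lemma 1 hold together with probability at least $1-3n^{-2}-20n^{-8}$. We work on this event.

For $\theta\in\hat{\mathcal G}$, insert the bound on $\delta(\theta)$ from Lemma 1 into Lemma 2. Since $34\sqrt6<100$ and $\Delta$ is subadditive,
$$R_n(\theta)-R_n(\theta^\circ)\ge R(\theta)/2-\Delta(u_\theta+u^\circ)\ge R(\theta)/2-\Delta(u_\theta)-\Delta(u^\circ).$$
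Because $\theta^\circ\in\hat{\mathcal G}$, it follows from (7) that
$$Q(\theta)\le\frac{Q(\theta)}{Q(\theta^\circ)}\le\exp\big\{-u_\theta+u^\circ-\lambda\big[R(\theta)/2+\Delta(u_\theta)-3\Delta(u^\circ)\big]\big\}.$$
Put $c_\psi=3+1/\psi$, and note that $u^\circ/\lambda\le\Delta(u^\circ)/\psi$. By (4), with $Q$-probability at least $1-n^{-8}$,
$$R(\tilde\theta)/2+\Delta(u_{\tilde\theta})\le c_\psi\Delta(u^\circ). \tag{A.13}$$

We have $\Delta(tu)\ge t^{3/4}\Delta(u)$ for $t\ge1$. Hence (A.13) also gives $u_{\tilde\theta}\le c_\psi^{4/3}u^\circ\le16c_\psi^{4/3}H$. Write
$$r_1=p^{1/2}H^{3/4}n^{-5/4},\qquad r_2=(H/n)^{1/2}.$$
Combine (A.13) with Lemma 1(ii) and (8). Except with $PQ$-probability $3n^{-2}+21n^{-8}\le4n^{-2}$,
$$R(\tilde\theta)\le C'\min\Big\{\frac{\kappa H}{n}+r_1,\ r_2,\ \frac{H}{nf}\Big\}, \tag{A.14}$$
where $C'$ depends only on $\tau$ and $\psi$.

It remains to remove $\kappa$. If $r_1\ge r_2$, the minimum in (A.14) already equals $r(H)$. Suppose that $r_1<r_2$, and note that $pH/n^2=r_1^2/r_2$.

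If $p\ge n^{1+\gamma/4}$, then $\log(n^2p)\le(1+12/\gamma)\log(p/n)$. By (6), $\kappa\le(2e^2+12/\gamma)p/N$. Thus $\kappa H/n$ is at most a constant multiple of $r_1^2/r_2\le r_1$.

If $p<n^{1+\gamma/4}$, then (6) gives $\kappa\le2e^2+12p\log n/n$. Since $H\le n^{1-\gamma}$, we also have $r_1/r_2=(pH^{1/2}n^{-3/2})^{1/2}\le n^{-\gamma/8}$. Therefore
$$\kappa H/n\le2e^2H/n+12n^{-\gamma/8}(\log n)\,r_1.$$

In both cases $\kappa H/n\le C_\gamma(H/n+r_1)$ for a constant $C_\gamma$ depending only on $\gamma$, and (i) follows.

For (ii): By (8), $R\le2$. Hence (i) gives $PQR(\tilde\theta)\le C\,r(H)+8n^{-2}$. Since $r(H)\ge1/n$, enlarging $C$ completes the proof. ■
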